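# The Largest Signal of the Martingale Difference Divergence Operator for Gaussian Predictors and Responses of Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** Functional slicing-free inverse regression (FSFIR) recovers a $d$-dimensional central subspace from the martingale difference divergence operator (MDDO). We determine how strong the weakest direction of this operator can be. For a Gaussian predictor and a response in $\mathbb R^q$ of unit total variance, we find the order $\psi(d,q)$ of the largest possible $d$th eigenvalue of the standardized MDDO. The upper and lower bounds match up to absolute constants for all $d$ and $q$. For scalar responses we also find the best constant in a bound on the whole spectrum. These limits affect estimation. Suppose that an irrelevant random sign is appended to the response, and that FSFIR uses $n$ observations and $m$ components of comparable variance, with $1\ll d\ll m\ll n$. Then FSFIR fails for every link when $n\ll m/\psi(d,q)$, and succeeds for some links when $n\gg m/\psi(d,q)$.

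## 1 Introduction

Inverse regression reduces the dimension of a predictor $X$ through the conditional mean $\mathbb E[X|Y]$. Li (1991) estimated this mean by slicing the response, and Ferré and Yao (2003) extended the method to curves as functional sliced inverse regression (FSIR). Chen et al. (2023) proved that FSIR is minimax optimal for a scalar response and a fixed structural dimension $d$.

Slices are awkward when the response has several coordinates. Mai et al. (2023) avoided them by using the martingale difference divergence matrix of Lee and Shao (2018). Tian, Yu and Chen (2023) introduced its functional version, MDDO, and the estimator FSFIR; see also Tian et al. (2026). They proved that MDDO has exactly $d$ positive eigenvalues under the linearity and coverage conditions. They obtained a convergence rate whose constant depends on an unspecified signal strength, and left high-dimensional and functional responses open.

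How far can the positivity of the $d$th eigenvalue be strengthened, and how much do more response coordinates help? The closest result we know is due to Huang, Tian and Lin (2023). For a standard normal predictor and a scalar response satisfying a sliced stability condition, they showed that the $d$th eigenvalue of $\mathrm{var}(\mathbb E[X|Y])$ is $O(\log d/d)$, and that this order is attained. We answer the question for MDDO with Gaussian predictors, in every response dimension and with no regularity condition on the link.

### 1.1 Major contributions

First, for a Gaussian predictor, a response of unit total variance and $d\ge3$, the largest possible $d$th eigenvalue of the standardized MDDO has order

$$
\psi(d,q)\asymp
\begin{cases}
\dfrac{\log d}{\sqrt q\,d^{2+1/q}}, & q\le \log d,\\[2mm]
\dfrac{q}{d^2}\sqrt{\dfrac{\log(eq/\log d)}{\log d}}, & \log d\le q\le d,\\[2mm]
1/d, & q\ge d.
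\end{cases}\tag{1.1}
$$

The point of the result is that the constants do not depend on $q$. The main new tool, Lemma 3, shows that the eigenvalues of the short-range part of the distance kernel fall well below their trace bound unless the response is clustered.

Second, for a Gaussian predictor and a scalar response, the standardized eigenvalues satisfy $(\sum_j\sqrt{\mu_j})^2\le6\,\mathbb E|Y|$. The constant 6 is best possible.

Finally, (1.1) yields a sample size threshold for FSFIR when the response contains one irrelevant coordinate. The threshold is sharp when the retained components have comparable variances. In that case, for our extremal links with $q\le\log d$, slicing needs fewer observations by a factor of order at least $\sqrt q\,d^{1+1/q}$.

Several ingredients are borrowed. Entropy bounds on slice means and largest-coordinate links follow Huang, Tian and Lin (2023). We use Schoenberg's (1938) embedding, Dudley's (1967) chaining, and piecewise polynomial approximation as in Birman and Solomyak (1977). A factor $q^{-1/2}$ occurs in Ball's (1992) bound for distance matrices. The derivative in Lemma 3 is modelled on entropy production in quantum semigroups (Spohn, 1978). Theorem 2 uses Fernique's (1976) device of evaluating a Gaussian process at a dependent random point.

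Section 2 reviews MDDO and FSFIR. Sections 3 and 4 state the results, and Section 5 concludes. All proofs are in the appendices.

### Notations

For a compact operator, $s_j(\cdot)$ is the $j$th singular value, $\|\cdot\|_1$ the nuclear norm and $\|\cdot\|_{\rm HS}$ the Hilbert–Schmidt norm. The projection onto $\mathcal S$ is $P_{\mathcal S}$, and $\preceq$ is the positive semi-definite order. Balls $B(x,R)$ are closed. A prime on a random variable denotes an independent copy. The constants $c,C$ and those in $\lesssim,\asymp$ are absolute, except that they may depend on assumed bounds for the eigenvalues of the covariance operator.

## 2 MDDO for Gaussian Functional Data

### 2.1 Review of the MDDO

Throughout, $X=\sum_j\sqrt{\lambda_j}Z_j\phi_j$ is a centered Gaussian element of $\mathcal H=L_2[0,1]$. Its covariance operator $\Gamma$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots>0$, and the $Z_j$ are independent standard normal variables. We identify $\mathcal H$ with $\ell^2$ through the basis $\{\phi_j\}$ and write $Z_u=\sum_ju_jZ_j$.

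A *link* is any conditional law of $Y\in\mathbb R^q$ given $X$ such that $\sigma(Y)^2:=\mathbb E\|Y-\mathbb EY\|^2<\infty$. The MDDO is

$$M=-\mathbb E[X\otimes X'\,\|Y-Y'\|]=\Gamma^{1/2}M_0\Gamma^{1/2},\qquad \langle M_0u,u\rangle=-\mathbb E[Z_uZ_u'\|Y-Y'\|].$$

We call $M_0$ the *standardized MDDO* and denote its eigenvalues by $\mu_1\ge\mu_2\ge\cdots$.

The central subspace $\mathcal S$ is the smallest finite-dimensional subspace for which $Y$ and $X$ are independent given $P_{\mathcal S}X$. When $\dim\mathcal S=d$ and $\mathrm{var}(\mathbb E[X|Y])$ has rank $d$, Corollary 1 of Tian, Yu and Chen (2023) gives $\mathrm{Im}(M)=\Gamma\mathcal S$. Then $\mu_1,\dots,\mu_d$ are the nonzero eigenvalues of $\Gamma^{-1}M$.

### 2.2 Review of FSFIR

FSFIR centers $n$ observed curves and projects them onto $\mathcal H_m=\mathrm{span}\{\phi_1,\dots,\phi_m\}$. From the resulting $x_1,\dots,x_n$ it forms

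$$\widehat\Gamma_m=\frac1n\sum_i x_i\otimes x_i,\qquad \widehat M_m=-\frac1{n^2}\sum_{i,j}x_i\otimes x_j\|Y_i-Y_j\|.$$

It returns $\widehat{\mathcal S}=\widehat\Gamma_m^\dagger\widehat E$, where $\widehat E$ is spanned by the $d$ leading eigenvectors of $\widehat M_m$. By FSIR we mean the same procedure with the between-slice covariance in place of $\widehat M_m$.

## 3 The Largest Signal of MDDO

### 3.1 The sharp order in every dimension

Let $\rho$ be the largest $r\in\{1,\dots,q\}$ with $(eq/r)^r\le d$, and put $\rho=1$ if there is none. Define

$$\psi(d,q)=\frac{\min(q,d)+\log d}{d^{2+1/q}\sqrt\rho}.$$

We have $\rho=q$ when $q\le\log d$, and $\rho=1$ when $q\ge d$. In between, solving $r\log(eq/r)=\log d$ gives $\rho\asymp\log d/\log(eq/\log d)$ for $d\ge3$. This proves (1.1). It also shows that $\psi(d',q)\asymp\psi(d,q)$ whenever $d'\asymp d$.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for all $d,q\ge1$ and every Gaussian predictor as above.*

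*(i) Every link satisfies $\mu_d\le C\sigma(Y)\psi(d,q)$.*

*(ii) For every $d$-dimensional subspace $\mathcal S$, there is a link with central subspace $\mathcal S$, with $\|Y\|$ sub-Gaussian and $\sigma(Y)=1$, such that $\mu_d\ge c\,\psi(d,q)$.*

*For responses in an infinite-dimensional separable Hilbert space, both statements hold with $1/d$ in place of $\psi(d,q)$.*

The links in (ii) satisfy Assumptions 1–3 of Tian, Yu and Chen (2023). Their Assumption 4 involves only $\Gamma$ and $\mathcal S$, which are arbitrary here.

**Corollary 1.** *If $\lambda_j\asymp j^{-\alpha}$, the supremum of $s_d(M)$ over links with $\sigma(Y)=1$ has order $d^{-\alpha}\psi(d,q)$, uniformly in $d$ and $q$.*

To prove (i), we split the distance kernel at a bandwidth $h\asymp d^{-1/q}\rho^{-1/2}$. The coarse part is close to an operator of low rank. For the fine part, direct chaining costs an entropy of order $q\log(2+1/h)$, which can exceed the required $q+\log d$ by an unbounded factor. Lemma 3 removes this loss: wherever the response has the larger entropy, the kernel has smaller eigenvalues.

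**Remark 1.** Part (i) holds with $CK^2$ in place of $C$ for any orthonormal scores satisfying $\mathbb Ee^{Z_u}\le e^{K^2\|u\|^2/2}$ for all $u$. Only Lemma 1 changes. Tail bounds on individual scores do not suffice: if $Y$ is uniform on $[0,1]$ and $Z_j=\sqrt2\cos(\pi jY)$, then $\mu_d=2/(\pi d)^2$.

### 3.2 A sharp constant for scalar responses

The next bound is explicit even for small $d$.

**Theorem 2.** *For a Gaussian predictor and every link with $q=1$,*

$$\Big(\sum_j\sqrt{\mu_j}\Big)^2\le6\min_{y\in\mathbb R}\mathbb E|Y-y|.$$

*The constant 6 cannot be reduced.*

## 4 The Sample Size Needed by FSFIR

Let $Y^+=(Y,\varepsilon)$, where $\varepsilon$ is a uniform random sign independent of $(X,Y)$. This changes neither the central subspace nor the information that the sample carries about it. It changes each $\mu_j$ by a factor between $1/2$ and $1$ (Appendix E).

**Theorem 3.** *Consider a sequence of Gaussian predictors and links, indexed by $n$, with $\sigma(Y)=1$ and $\dim\mathcal S=d$. All of $d,q,m,\Gamma$ may vary with $n$. Apply FSFIR to $n$ independent copies of $(X,Y^+)$.*

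*(i) Suppose that $d/m\to0$, $m/n\to0$, $\lambda_{\lceil m/2\rceil}\lesssim\lambda_m$ and $\kappa:=\lambda_{\lceil d/2\rceil}/\lambda_m=o(d)$. Then, whatever the links,*

$$n=o\Big(\frac{m}{\kappa\,\psi(d,q)}\Big)\quad\Longrightarrow\quad\|P_{\widehat{\mathcal S}}-P_{\mathcal S}\|\xrightarrow{\mathbb P}1.$$

*(ii) Suppose that $\mathcal S\subset\mathcal H_m$ and $\lambda_1\lesssim\lambda_m$. If $n\mu_d/m\to\infty$, the error tends to 0 in probability. For the links of Theorem 1(ii), it suffices that $n\psi(d,q)/m\to\infty$.*

*(iii) Suppose that $\mathcal S\subset\mathcal H_m$, $\lambda_1\lesssim\lambda_m$, $q\le\log d$ and $d\to\infty$. For the links constructed in Appendix C, FSIR with one slice for each value of $Y^+$ is consistent as soon as $n\log d/(md)\to\infty$.*

Part (i) covers decaying spectra. For example, take Brownian motion, $q=1$ and $m=\lceil d\log d\rceil$. Then FSFIR applied to $Y^+$ fails for every link throughout the range $m\ll n\ll d^4/\log^2d$.

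## 5 Concluding Remarks

For Gaussian predictors, Theorem 1 shows how far the identification result for MDDO can be strengthened. Between about $d^{\delta}$ and $d$ response coordinates, for any fixed $\delta>0$, the best signal grows linearly in $q$. Beyond that it stops growing in order, even for a functional response.

Theorem 3(i) is a lower bound for FSFIR, and part (iii) shows that other estimators can do better. We have not determined the exact threshold for decaying spectra, where the factor $\kappa$ may not be sharp.

## A Properties of the Euclidean Distance

Let $\gamma_w(x,y)=\exp(-\|x-y\|^2/w^2)$. Two classical integrals are

$$\|x-y\|=\frac1{\sqrt\pi}\int_0^\infty(1-\gamma_w(x,y))\,dw,\qquad e^{-t\|x-y\|}=\frac t{\sqrt\pi}\int_0^\infty e^{-t^2w^2/4}\gamma_w(x,y)\,dw.\tag{A.1}$$

Let $G$ be a standard normal vector, or an isonormal process in infinite dimension. Regard complex $L^2$ spaces as real Hilbert spaces. The random variables $\varphi_w(x)=e^{\mathrm i\sqrt2\langle G,x\rangle/w}$ have inner products $\gamma_w(x,y)$. Hence

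$$\Phi(x)=\pi^{-1/4}(\varphi_w(x)-1)_{w>0}\in L^2(dw\otimes d\mathbb P)$$

satisfies $\Phi(0)=0$ and $\|\Phi(x)-\Phi(y)\|^2=2\|x-y\|$. Expanding this square gives, for a signed measure $\xi$ of total mass zero with a finite first moment,

$$-\iint\|x-y\|\,d\xi(x)\,d\xi(y)=\Big\|\int\Phi\,d\xi\Big\|^2.\tag{A.2}$$

In particular,

$$\langle M_0u,u\rangle=\|\mathbb E[Z_u\Phi(Y)]\|^2=\frac1{\sqrt\pi}\int_0^\infty\mathbb E[Z_uZ_u'\gamma_w(Y,Y')]\,dw,\tag{A.3}$$

and the integrand is nonnegative.

## B Proof of Theorem 1(i)

By translation and scaling, assume $\mathbb EY=0$ and $\mathbb E\|Y\|^2=1$. Bessel's inequality and (A.3) give $\sum_j\mu_j\le\mathbb E\|\Phi(Y)\|^2\le2$, so $\mu_d\le2/d$. This settles Hilbert-valued responses, the case $q\ge d$, and bounded $d$. Assume from now on that $q<d$ and that $d$ exceeds a large absolute constant.

### B.1 Reduction to the sphere

Put

$$a=\Big(\frac{1+\|Y\|^2}2\Big)^{1/2},\qquad U=\frac{(2Y,\ \|Y\|^2-1)}{1+\|Y\|^2}\in\mathbb S^q\subset\mathbb R^{q+1}.$$

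The distance formula for stereographic projection reads $\|Y-Y'\|=aa'\|U-U'\|$. Moreover, $\nu(D)=\mathbb E[a^21\{U\in D\}]$ is a probability measure.

For a Hilbert-valued function $f$ on $\mathbb S^q$, let $\|f\|_\nu$ be its $L^2(\nu)$ norm and define

$$A_fu=\mathbb E[aZ_uf(U)].$$

Bessel's inequality gives $\|A_f\|_{\rm HS}\le\|f\|_\nu$. Write $\tau_k(f,D)$ for the $k$th eigenvalue of $\int_Df\otimes f\,d\nu$.

For a bandwidth $h$ chosen below, define the fine and coarse features on $\mathbb R^{q+1}$ by

$$\Phi_{\rm f}(x)=\pi^{-1/4}(\varphi_w(x))_{w\le h},\qquad \Phi_{\rm c}(x)=\pi^{-1/4}(\varphi_w(x)-1)_{w>h}.$$

Both satisfy

$$\|f(x)-f(y)\|^2\le2\|x-y\|.\tag{B.1}$$

Whenever $\mathbb E[aZ_u]=0$, (A.2) gives $\langle M_0u,u\rangle=\|A_{\Phi_{\rm f}}u\|^2+\|A_{\Phi_{\rm c}}u\|^2$. This is one linear constraint on $u$, so the minimax principle yields

$$\mu_d\le s_{\lfloor d/2\rfloor}(A_{\Phi_{\rm f}})^2+s_{\lfloor d/2\rfloor}(A_{\Phi_{\rm c}})^2.\tag{B.2}$$

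### B.2 Three lemmas

**Lemma 1.** *If $f$ takes at most $N$ values, then $\|A_f\|_1\le\sqrt{2\log(eN)}\,\|f\|_\nu$.*

*Proof.* Let $E_i=\{f(U)=f_i\}$ range over the level events of positive probability. Put $\alpha_i=\mathbb E[a1_{E_i}]$, $\beta_i=\mathbb E[a^21_{E_i}]$ and $t_i=\alpha_i^2/\beta_i\le\mathbb P(E_i)$.

The density $p=a1_{E_i}/\alpha_i$ satisfies $\mathbb E[p\log p]\le\log\mathbb Ep^2=\log(1/t_i)$. The Gibbs variational inequality gives

$$\mathbb E[pZ_u]\le\mathbb E[p\log p]+\log\mathbb Ee^{Z_u}\le\log(1/t_i)+\|u\|^2/2.$$

Taking $u=\mathbb E[pZ]\in\ell^2$ shows that $\|\mathbb E[a1_{E_i}Z]\|^2\le2\beta_it_i\log(1/t_i)$. Since $A_f=\sum_i\mathbb E[a1_{E_i}Z]\otimes f_i$, the Cauchy–Schwarz inequality gives

$$\|A_f\|_1^2\le2\|f\|_\nu^2\sum_it_i\log(1/t_i).$$

Finally, $\sum_it_i\le1$ and $t\log(1/t)\le t\log N+1/(eN)$. ∎

**Lemma 2.** *Let $f$ satisfy (B.1), and let the Borel set $D\subset\mathbb S^q$ be covered by $N$ balls of radius $R$. If $v>0$ and $v\ge k\tau_k(f,D)$, then*

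$$s_{2k}(A_{f1_D})^2\le Ck^{-2}v\{\log N+q\log(2+R/v)\}.$$

*Proof.* Let $Q$ project onto the $k$ leading eigenvectors of $\int_Df\otimes f\,d\nu$. Let $P$ project onto the $k$ leading left singular vectors of $(I-Q)A_{f1_D}$, omitting any with singular value zero. For $g=Pf1_D$ we have

$$\|g\|_\nu^2\le v,\qquad \|A_g\|_1\ge ks_k((I-Q)A_{f1_D})\ge ks_{2k}(A_{f1_D}).$$

For $i\ge0$, the volume bound for coverings partitions $D$ into at most $N_i=N(1+2^{i+2}R/v)^{q+1}$ sets of diameter at most $2^{-i}v$. On each set, let $g_i$ be the value of $g$ at one of its points. Put $g_i=0$ outside $D$, and $g_{-1}=0$.

By (B.1), $\|g-g_i\|_\nu^2\le2^{1-i}v$. Thus $A_{g_i}\to A_g$. Also $g_i-g_{i-1}$ has norm at most $C2^{-i/2}\sqrt v$ and takes at most $N_i^2+1$ values. Lemma 1 gives

$$\|A_g\|_1\le C\sqrt v\sum_{i\ge0}2^{-i/2}\{\log N+qi+q\log(2+R/v)\}^{1/2}.$$

Summing the series proves the claim. ∎

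**Lemma 3.** *If $\nu(B(x,R))\le\omega$ for every $x\in D$, then for all $k\ge1$,*

$$k\tau_k(\Phi_{\rm f},D)\le Ch\big(h/R+\sqrt{k\omega}\big).$$

*Proof.* Push $\nu|_D$ onto a finite set by a map that moves points by at most $R/4$. As the displacement tends to zero, the operators $\int\Phi_{\rm f}\otimes\Phi_{\rm f}$ converge in norm. It therefore suffices to treat finitely many points $x_i$ with masses $p_i$ such that

$$\sum_ip_i\le1,\qquad\sum_{\Delta_{ij}\le R/2}p_ip_j\le\omega,\qquad\text{where }\Delta_{ij}=\|x_i-x_j\|.$$

Set $\theta=16h/(kR)+4\sqrt{\omega/k}$, and define the matrices

$$L_t=(\sqrt{p_ip_j}\,e^{-t\Delta_{ij}})_{ij},\qquad \Pi_t=L_t(L_t+\theta I)^{-1}.$$

By (A.1), the matrix $(\sqrt{p_ip_j}\langle\Phi_{\rm f}(x_i),\Phi_{\rm f}(x_j)\rangle)_{ij}$ is $\preceq ehL_t$ for every $t\in[1/h,2/h]$. So it is enough to find one such $t$ with $s_k(L_t)\le\theta$.

Since $0\preceq\Pi_t\preceq L_t/\theta$, we have

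$$0\le\operatorname{tr}\Pi_t\le1/\theta,\qquad(\Pi_t)_{ij}^2\le p_ip_j/\theta^2.\tag{B.3}$$

We claim that

$$\frac d{dt}\operatorname{tr}\Pi_t\ge2\sum_{i,j}\Delta_{ij}(\Pi_t)_{ij}^2.\tag{B.4}$$

The embedding $\Phi$ provides numbers $b_{li}$ with $\Delta_{ij}=\sum_l(b_{li}-b_{lj})^2$. Let $B_l=\mathrm{diag}(b_{li})_i$, and let $L_t$ have eigenvalues $z_\alpha$ and orthonormal eigenvectors $e_\alpha$. For real functions $f,g$, with $[\cdot,\cdot]$ the commutator,

$$
\begin{aligned}
\sum_{i,j}\Delta_{ij}f(L_t)_{ij}g(L_t)_{ij}
&=\sum_l\langle[B_l,f(L_t)],[B_l,g(L_t)]\rangle_{\rm HS}\\
&=\sum_{l,\alpha,\beta}\langle B_le_\alpha,e_\beta\rangle^2\{f(z_\alpha)-f(z_\beta)\}\{g(z_\alpha)-g(z_\beta)\}.
\end{aligned}
$$

The left side of (B.4) is this expression with $f(z)=z$ and $g(z)=-\theta/(z+\theta)^2$. The sum on its right corresponds to $f(z)=g(z)=z/(z+\theta)$. Thus (B.4) follows from the inequality, for $x,y\ge0$,

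$$\frac{\theta(x-y)^2(x+y+2\theta)}{(x+\theta)^2(y+\theta)^2}\ge2\Big(\frac x{x+\theta}-\frac y{y+\theta}\Big)^2.$$

By (B.3) and the mean value theorem, the derivative in (B.4) is at most $h/\theta$ for some $t\in[1/h,2/h]$. For this $t$, use (B.4) on the pairs with $\Delta_{ij}>R/2$ and (B.3) on the others:

$$\operatorname{tr}\Pi_t^2\le\frac h{\theta R}+\frac\omega{\theta^2}\le\frac k8.$$

Hence $s_k(\Pi_t)<1/2$, which means $s_k(L_t)<\theta$. ∎

### B.3 Upper bound of the coarse part

We choose an integer $r$ and a cover of $\mathbb S^q$ by $N$ balls of radius $\delta$ such that

$$N\binom{q+r}{r-1}\le d/8.\tag{B.5}$$

*Case $d\ge384^q$.* Take $r=q=\rho$ and $\delta=384d^{-1/q}\le1$. Comparing volumes in the spherical shell of width $\delta$ gives $N\le2(q+1)(3/\delta)^q\le(12/\delta)^q$. The binomial coefficient is at most $4^q$, so (B.5) holds.

*Case $d<384^q$.* Take $N=\delta=1$ and $r=\lceil\rho/8\rceil$. If $r=1$, (B.5) is immediate. Otherwise $1\le r-1\le\rho/8$ and $(eq/\rho)^\rho\le d$, so

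$$\binom{q+r}{r-1}\le\Big(\frac{2eq}{r-1}\Big)^{r-1}\le\Big(\frac{16eq}\rho\Big)^{\rho/8}\le\Big(\frac{eq}\rho\Big)^{\rho/2}\le\sqrt d\le d/8.$$

In both cases, set

$$h=2e\delta/\sqrt r\asymp d^{-1/q}\rho^{-1/2}.$$

On a ball of the cover with center $x_0$, write $\varphi_w(x)=\varphi_w(x_0)e^{\mathrm iz}$. Here $z$ is centered normal with variance at most $2\delta^2/w^2$. Replace $e^{\mathrm iz}$ by its Taylor polynomial of degree $r-1$. The mean squared error is at most

$$\frac{\mathbb Ez^{2r}}{(r!)^2}\le\frac{(4\delta^2/w^2)^r}{r!}\le e^{-r}(h/w)^{2r},$$

whose integral over $w>h$ is at most $he^{-r}$.

The resulting approximation to $\Phi_{\rm c}(x)$ is a polynomial in $x$ with at most $\binom{q+r}{r-1}$ vector coefficients. By (B.5), all the coefficients, over all balls, lie in a space of dimension at most $k=\lfloor d/8\rfloor$. Therefore

$$k\tau_{2k}(\Phi_{\rm c},\mathbb S^q)\le\sum_{j>k}\tau_j(\Phi_{\rm c},\mathbb S^q)\le he^{-r}.$$

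Apply Lemma 2 with $2k$ in place of $k$, one ball of radius 1, and $v=2he^{-r}$. Since $q\log(2+1/v)\lesssim qr+\log d$, we get

$$s_{\lfloor d/2\rfloor}(A_{\Phi_{\rm c}})^2\lesssim d^{-2}he^{-r}(qr+\log d)\le d^{-2}h(q+\log d).\tag{B.6}$$

### B.4 Upper bound of the fine part

Let $\ell_*$ be the least nonnegative integer with $2^{\ell_*}h\ge2$. Since $\rho\le\log d$, we have $\ell_*\lesssim\log d$. Put $\omega=4^{-\ell_*}/d$, so that $\log(1/\omega)\lesssim\log d$. Define

$$E_\ell=\{x\in\mathbb S^q:\nu(B(x,2^\ell h))\ge\omega\},\qquad D_\ell=E_\ell\setminus E_{\ell-1},\qquad E_{-1}=\varnothing.$$

The sets $D_0,\dots,D_{\ell_*}$ partition the sphere. Any subset of $E_\ell$ with mutual distances greater than $2^{\ell+1}h$ has at most $1/\omega$ points. Taking a maximal one covers $D_\ell$ by at most $1/\omega$ balls of radius $2^{\ell+1}h$.

Let $k_\ell=\lceil d/(16(\ell+1)^2)\rceil$. For large $d$ we have $\sum_{\ell\le\ell_*}2k_\ell\le d/2$. Moreover,

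$$k_\ell\tau_{k_\ell}(\Phi_{\rm f},D_\ell)\le C2^{-\ell}h.$$

For $\ell=0$ this follows from $\|\Phi_{\rm f}\|^2\le h$. For $\ell\ge1$ it is Lemma 3 with $R=2^{\ell-1}h$, because $\sqrt{k_\ell\omega}\le2^{-\ell_*}$.

Weyl's inequality and Lemma 2 now give

$$
\begin{aligned}
s_{\lfloor d/2\rfloor}(A_{\Phi_{\rm f}})
&\le\sum_\ell s_{2k_\ell}(A_{\Phi_{\rm f}1_{D_\ell}})\\
&\lesssim\sum_\ell\frac{(\ell+1)^2}d\big[2^{-\ell}h\{\log d+q(\ell+1)\}\big]^{1/2}
\lesssim\frac{\sqrt{h(q+\log d)}}d.
\end{aligned}
$$

Together with (B.2) and (B.6), this proves $\mu_d\lesssim\psi(d,q)$. ∎

## C Proof of Theorem 1(ii) and Corollary 1

Call points $v_1,\dots,v_N$ *admissible* if $(\gamma_w(v_i,v_j))_{ij}\succeq I/4$ for all $w\le1$.

**Lemma 4.** *(a) There are $N$ admissible points in $\mathbb R^p$ of norm at most $32\sqrt p\,N^{1/p}$.*

*(b) If $r$ is a positive integer, $q\ge6000r$, $p\ge q/2$ and $N\le(eq/r)^r$, there are $N$ admissible points in $\mathbb R^p$ of norm $2\sqrt r$.*

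*Proof.* By the Schur product theorem, entrywise multiplication by a positive semi-definite matrix with unit diagonal does not decrease the smallest eigenvalue. So it suffices to treat $w=1$.

Suppose that a symmetric kernel $K\ge0$ has $K(V,V)=1$ and $\mathbb EK(V,V')\le1/(32N)$. Draw $2N$ copies of $V$. Discard a point if its off-diagonal row sum exceeds $1/2$ or its squared norm exceeds $4\mathbb E\|V\|^2$. Each point is discarded with probability at most $1/8+1/4$, so some outcome retains $N$ points. Their kernel matrix is $\succeq I/2$ by diagonal dominance.

For (a), take $K=\gamma_1$ and $V\sim N(0,s^2I_p)$ with $2s=(32N)^{1/p}$. Then $\mathbb EK=(1+4s^2)^{-p/2}\le1/(32N)$.

For (b), take $V$ uniform on the unit sphere and $K(x,y)=\langle x,y\rangle^{4r}$. Then

$$\mathbb EK\le(4r/p)^{2r}\le\{r/(32eq)\}^r\le1/(32N).$$

For the selected points $x_i$, the Schur product theorem gives $(\langle x_i,x_j\rangle^l)_{ij}\succeq I/2$ for all $l\ge4r$. Put $v_i=2\sqrt r\,x_i$. Then $\gamma_1(v_i,v_j)=\mathbb E\langle x_i,x_j\rangle^T$, where $T$ is Poisson with mean $8r$. Chebyshev's inequality gives $\mathbb P(T\ge4r)\ge1/2$, and the remaining powers are positive semi-definite. ∎

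**Proof of Theorem 1(ii).** We first construct a response for a finite-dimensional standard normal predictor $\zeta$.

*Case 1: $d\ge e^q$ or $q=1$.* Take $N=d+1$ points in $\mathbb R^q$ from Lemma 4(a). Let $\zeta\in\mathbb R^N$, $J=\arg\max_j\zeta_j$ and $Y=v_J$. Then $\sigma(Y)\lesssim\sqrt q\,d^{1/q}$.

Write $g_N=\mathbb E\max_j\zeta_j\asymp\sqrt{\log N}$. If $\sum_ju_j=0$, symmetry gives

$$\mathbb E[\langle u,\zeta\rangle1\{J=j\}]=g_Nu_j/d.\tag{C.1}$$

By (A.3) and admissibility, the MDDO form is at least $cg_N^2\|u\|^2/d^2$ on this $d$-dimensional space. Hence $\mu_d/\sigma(Y)\gtrsim\psi(d,q)$.

*Case 2: $d<e^q$ and $q\ge2$.* Put

$$p=\lceil q/2\rceil,\qquad b=\min(d,\lfloor q/2\rfloor),\qquad N=\lceil d/b\rceil,\qquad r=\rho+1.$$

Then $N\le d<(eq/r)^r$. Use Lemma 4(b) if $q\ge6000r$, and Lemma 4(a) otherwise, noting that $N^{1/p}\le e^2$. Either way we obtain $N$ admissible points in $\mathbb R^p$ of norm at most $C\sqrt\rho$.

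Let $\zeta=(\zeta_1,\dots,\zeta_N)$ have blocks in $\mathbb R^b$, and let $J$ be an independent uniform index. Set

$$Y=(v_J,\ \zeta_J/\sqrt b),$$

padded with zeros if necessary. Then $\sigma(Y)\lesssim\sqrt\rho$.

For independent standard normal $G,G'\in\mathbb R^b$, changing variables to $(G\pm G')/\sqrt2$ gives

$$\mathbb E\big[GG'^\top e^{-\|G-G'\|^2/(bw^2)}\big]=c_wI_b,\qquad c_w=\frac2{bw^2}\Big(1+\frac4{bw^2}\Big)^{-b/2-1}.$$

For $w\in[1/2,1]$ we have $c_w\ge c/b$. The integrand of (A.3) at $u=(u_1,\dots,u_N)$ is then

$$\frac{c_w}{N^2}\sum_{i,j}\gamma_w(v_i,v_j)\langle u_i,u_j\rangle\gtrsim\frac{\|u\|^2}{bN^2}\gtrsim\frac b{d^2}\|u\|^2.$$

This holds in $Nb\ge d$ dimensions. Since $\log d\le\min(q,d)\lesssim b$, we again get $\mu_d/\sigma(Y)\gtrsim\psi(d,q)$.

*Transfer to $X$.* Rescale so that $\sigma(Y)=1$. Let $\widetilde\zeta\in\mathbb R^d$ consist of the coordinates of $\zeta$ along the $d$ leading eigenvectors of its MDDO. Choose a basis of $\mathcal S$ with $\langle\Gamma\beta_i,\beta_j\rangle=\delta_{ij}$. Given $X$, draw $Y$ from its conditional law given $\widetilde\zeta=(\langle\beta_i,X\rangle)_{i\le d}$.

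This preserves the law of $Y$ and the $d$ leading eigenvalues, and $\mathrm{Im}(M)=\Gamma\mathcal S$. Any other finite-dimensional sufficient subspace $\mathcal T$ has $\mathbb E[X|Y]\in\Gamma\mathcal T$ by Gaussianity, so it contains $\mathcal S$. Thus $\mathcal S$ is the central subspace. For Hilbert-valued responses, use the construction with $q=d$. ∎

**Proof of Corollary 1.** The product inequality for singular values gives $s_d(M)\le\lambda_{\lceil d/2\rceil}\mu_{\lceil d/2\rceil}$. For $\mathcal S=\mathcal H_d$ we have $s_d(M)\ge\lambda_d\mu_d$. Apply Theorem 1. ∎

## D Proof of Theorem 2

By translation invariance, it suffices to prove the bound with $\mathbb E|Y|$. By (A.3), $M_0=A^*A$ with $Au=\mathbb E[Z_u\Phi(Y)]$. Take singular vectors $Au_j=\sqrt{\mu_j}\,g_j$, $j\le k$.

Define an isonormal process $W$ on the feature space as follows. Put $W(g_j)=Z_{u_j}$, and on the orthogonal complement of the $g_j$ take $W$ independent of $(X,Y)$. The process $B(y)=W(\Phi(y))/\sqrt2$ has covariance $(|x|+|y|-|x-y|)/2$, so its continuous version is a two-sided Brownian motion. The independent part has mean zero at $Y$. Therefore, for every $t>0$,

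$$\frac1{\sqrt2}\sum_{j\le k}\sqrt{\mu_j}=\mathbb EB(Y)\le t\,\mathbb E|Y|+\mathbb E\sup_y\{B(y)-t|y|\}=t\,\mathbb E|Y|+\frac3{4t}.$$

The last equality holds because the suprema over the two half-lines are independent exponential variables with mean $1/(2t)$. Minimizing over $t$ and increasing $k$ proves the inequality.

For sharpness, let $F\ni0$ be a finite set with at least two points, and let $\{g_j\}$ be an orthonormal basis of the span of $\Phi(F)$. Then $B(y)=\sum_jZ_j\langle g_j,\Phi(y)\rangle/\sqrt2$ is Brownian motion restricted to $F$. Let $Y$ maximize $B(y)-|y|$ over $F$, and let $m_F$ be the expected maximum. Then

$$\sum_j\sqrt{\mu_j}=\|A\|_1\ge\sum_j\langle g_j,A\phi_j\rangle=\sqrt2\,(\mathbb E|Y|+m_F)\ge\sqrt{8m_F\,\mathbb E|Y|}.$$

As $F$ increases to a dense set, $m_F\uparrow3/4$. ∎

## E Proof of Theorem 3

Assume $\mathbb EY=0$. Passing from $Y$ to $Y^+$ multiplies the integrand of (A.3) by $(1+e^{-4/w^2})/2$. The new standardized MDDO therefore lies between $M_0/2$ and $M_0$.

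Let $z_i\in\mathbb R^m$ contain the first $m$ standardized scores of $X_i$. Let $\widehat\Sigma$ be their sample covariance and put $\Lambda=\mathrm{diag}(\sqrt{\lambda_j})_{j\le m}$. Define

$$\widehat Au=\frac1n\sum_i\langle u,z_i-\bar z\rangle\Phi(Y_i^+),\qquad Au=\mathbb E[\langle u,z_1\rangle\Phi(Y_1^+)].$$

Then $\widehat M_m=\Lambda\widehat A^*\widehat A\Lambda$ by (A.2), and $\widehat\Gamma_m=\Lambda\widehat\Sigma\Lambda$. In all three parts $m/n\to0$, and

$$\|\widehat A-A\|_{\rm HS}^2=O_{\mathbb P}(m/n),\qquad\|\widehat\Sigma-I\|^2=O_{\mathbb P}(m/n).\tag{E.1}$$

The first bound follows from $\mathbb E[\|z_1\|^2\|\Phi(Y_1^+)\|^2]\le Cm$, together with $\mathbb E\|\bar z\|^2=m/n$ for the centering term. The second is the usual Gaussian covariance bound (Vershynin, 2010).

**Proof of (i).** We find a vector in $\widehat{\mathcal S}$ that is nearly orthogonal to $\mathcal S$.

Let $k=\lceil d/4\rceil$. The product and sum inequalities for singular values, Theorem 1(i) and (E.1) give

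$$s_{d+1}(\widehat A\Lambda)^2\le\lambda_{\lceil d/2\rceil}\{s_k(A)+s_k(\widehat A-A)\}^2=\lambda_{\lceil d/2\rceil}\,O_{\mathbb P}\Big(\psi(d,q)+\frac m{nd}\Big)=o_{\mathbb P}\Big(\frac{\lambda_mm}n\Big).\tag{E.2}$$

The vector $g=\Phi(0,1)-\Phi(0,-1)$ has norm 2, and

$$\eta:=\langle g,\Phi(Y^+)\rangle=\varepsilon\big(\sqrt{\|Y\|^2+4}-\|Y\|\big).$$

Thus $|\eta|\le2$ and $\mathbb E[\eta|X,Y]=0$. Jensen's inequality gives $\mathbb E\eta^2\ge(\sqrt5-1)^2>1$.

Put $c_0=n^{-1}\sum_i\eta_iz_i$. It is centered with covariance $\preceq4I/n$, and $\widehat A^*g=c_0-\bar\eta\bar z$. Define

$$\widehat b=\widehat\Gamma_m^{-1}P_{\widehat E}\Lambda\widehat A^*g\in\widehat{\mathcal S},\qquad b_0=\Lambda^{-1}c_0.$$

Their difference is

$$\widehat b-b_0=\Lambda^{-1}(\widehat\Sigma^{-1}\widehat A^*g-c_0)-\widehat\Gamma_m^{-1}(I-P_{\widehat E})\Lambda\widehat A^*g.$$

By (E.1), $\|\widehat\Sigma^{-1}\widehat A^*g-c_0\|=O_{\mathbb P}(m/n)$. Also $\|(I-P_{\widehat E})\Lambda\widehat A^*g\|\le2s_{d+1}(\widehat A\Lambda)$. With (E.2), and the covariance bound for $c_0$, we obtain

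$$\|\widehat b-b_0\|^2=o_{\mathbb P}\Big(\frac m{n\lambda_m}\Big),\qquad \mathbb E\|P_{\mathcal S}b_0\|^2\le\frac{4d}{n\lambda_m}=o\Big(\frac m{n\lambda_m}\Big).\tag{E.3}$$

Let $V$ consist of the vectors in $\mathrm{span}\{\phi_j:\lceil m/2\rceil\le j\le m\}$ orthogonal to $\Gamma^{1/2}\mathcal S$. Its dimension is at least $m/2-d$. The vector $P_Vz_1$ is independent of $P_{\mathcal S}X_1$, and hence of $Y_1^+$. Given the responses, $P_Vc_0$ is therefore centered normal with covariance $n^{-2}\sum_i\eta_i^2\,I_V$. With probability tending to one,

$$\|b_0\|^2\ge\|P_Vc_0\|^2/\lambda_{\lceil m/2\rceil}\ge cm/(n\lambda_m).$$

Together with (E.3), this gives $\|P_{\mathcal S}\widehat b\|/\|\widehat b\|\to0$ in probability, which proves (i). ∎

**Proof of (ii).** We use the following form of Wedin's (1972) bound. If $T$ has rank $d$, the leading $d$-dimensional right singular space of $\widehat T$ is within projection distance $2\|\widehat T-T\|/s_d(T)$ of the row space of $T$.

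Here $A\Lambda$ has row space $\Gamma\mathcal S$ and $s_d(A\Lambda)^2\ge\lambda_m\mu_d/2$. By (E.1),

$$\|P_{\widehat E}-P_{\Gamma\mathcal S}\|^2=O_{\mathbb P}\{m/(n\mu_d)\}=o_{\mathbb P}(1).$$

Now $\widehat{\mathcal S}=(\widehat\Gamma_m^{-1}\Lambda^2)\Lambda^{-2}\widehat E$. The matrix $\Lambda^{-2}$ has bounded condition number and maps $\Gamma\mathcal S$ onto $\mathcal S$. Also $\|\widehat\Gamma_m^{-1}\Lambda^2-I\|=o_{\mathbb P}(1)$. Consistency follows. ∎

**Proof of (iii).** Case 1 of Appendix C applies, so there are $H=2(d+1)$ equally likely slices. Since $n\gg d^2/\log d\gg H\log H$, a Chernoff bound shows that all slice frequencies $\widehat p_j$ exceed $1/(2H)$ with probability tending to one.

Let $\bar z_{(j)}$ and $m_j$ be the sample and population means of the scores in slice $j$. Let $\widehat B$ and $B$ have rows $\sqrt{\widehat p_j}(\bar z_{(j)}-\bar z)$ and $\sqrt{\widehat p_j}\,m_j$ respectively. FSIR uses the matrix $\Lambda\widehat B^\top\widehat B\Lambda$. By (C.1), on the event above, $B$ has row space $\Gamma^{1/2}\mathcal S$ and $s_d(B)^2\gtrsim\log d/d$.

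Within a slice, $z_1$ is a standard normal vector restricted to a convex cone. A normal law with covariance $I$ and any mean, restricted to a convex set, has covariance $\preceq I$ (Brascamp and Lieb, 1976). Applying this to exponential tilts gives

$$\mathbb E[e^{\langle u,z_1-m_j\rangle}\mid\text{slice }j]\le e^{\|u\|^2/2}.$$

Given the slice labels, for unit vectors $u\in\mathbb R^m$ and $v\in\mathbb R^H$, the sum $\sum_jv_j\sqrt{\widehat p_j}\langle u,\bar z_{(j)}-m_j\rangle$ is thus sub-Gaussian with variance proxy $1/n$. A union bound over $1/4$-nets of the two spheres, with $\|\bar z\|^2=O_{\mathbb P}(m/n)$ and $H\le4m$, gives $\|\widehat B-B\|^2=O_{\mathbb P}(m/n)$. The proof of (ii), with $B,\widehat B$ in place of $A,\widehat A$, completes the argument. ∎
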